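# Misplaced Flux: Sharp Limits of Flow-Based Localization and Comparison of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When two high-dimensional distributions differ, one wants to know by how much and in which coordinates. The recent Zero Flux discrepancy addresses both questions. It is a sum of coordinate scores, and unchanged coordinates score zero if they are independent of the changed ones. We determine what remains without independence. There is a distribution on $\{\pm1\}^d$ for which flipping the first bit gives that coordinate a score of at most $e^{-cd}$ and gives *every other* coordinate a score close to $1$. More generally, for shifts in one binary coordinate, the limiting pairs (score of the changed coordinate, mean score of the others) form exactly the quadrilateral with vertices $(0,0),(0,1),(2,2),(4,0)$. On an alphabet $\mathcal V$, we also show that every table of values in $(0,4-4/|\mathcal V|)$ is the table of pairwise discrepancies per coordinate of some distributions, and that this range is optimal. The examples use secure computation to control what the midpoint of the bridge reveals.

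## 1 Introduction

Locating a distribution shift is often as useful as detecting it. If one sensor in an array fails, a comparison of old and new data should point to that sensor (Kulinski et al., 2020). Dependence makes this harder, because a change in one coordinate also changes its relation to the others.

Midpoint criteria compare two distributions through the flow between independent samples of them (Wang et al., 2026a,b; Shlenskii et al., 2026). Wang et al. (2026c) introduce a discrete version, the Zero Flux discrepancy $D^*=\sum_iD_i^*$, and read $D_i^*$ as the part of the difference located at coordinate $i$. They prove that $D^*$ is symmetric, is at most $4d$, and vanishes only for equal distributions. They also prove that an unchanged block of coordinates scores zero when it is independent of the rest.

Two improvements suggest themselves. Without independence, unchanged coordinates can receive some score, but one might expect the changed coordinate to receive a comparable one. One might also expect two distributions that are close to a third to be close to each other. We show that both expectations fail, and by how much. All results concern population quantities, so more data and better posterior networks do not affect them.

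**Contributions.** We find the exact limiting region of scores for a shift in one binary coordinate (Theorems 3.1 and 3.2). At one corner, the changed coordinate ranks last by an exponential factor. With a bounded number of changed coordinates, every unchanged coordinate can approach its largest possible score while the changed ones score almost nothing (Theorem 3.4). We realize arbitrary tables of pairwise discrepancies up to an optimal threshold (Theorem 4.1 and Proposition 4.2). The constructions share one tool, a midpoint version of the statistical additive randomized encodings of Bitansky et al. (2025), which we prove directly.

## 2 Background

### 2.1 Zero Flux Discrepancy

Let $\mathcal V$ be a finite alphabet with $|\mathcal V|\ge2$, and let $\mathbf X_0\sim P_0$ and $\mathbf X_1\sim P_1$ be independent in $\mathcal V^d$. Their *midpoint* $\mathbf Z$ copies each coordinate from $\mathbf X_0$ or $\mathbf X_1$ according to an independent fair coin, called the mask. This is the discrete flow matching bridge at time $1/2$ (Gat et al., 2024; Campbell et al., 2024). The normalized flux and the coordinate scores are

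$$
F_i^*(\mathbf z,v)=2\big[\mathbb P(X_1^i=v\mid \mathbf Z=\mathbf z)-\mathbb P(X_0^i=v\mid \mathbf Z=\mathbf z)\big],\qquad
D_i^*=\mathbb E\sum_{v\ne Z^i}F_i^*(\mathbf Z,v)^2 .
$$

The discrepancy is $D^*(P_0,P_1)=\sum_iD_i^*$.

### 2.2 Scores as Squared Conditional Means

For a random vector $\psi$ with Euclidean norm at most $2$ and an observation $O$, put

$$
\mathcal I(\psi\mid O):=\mathbb E\big\|\mathbb E[\psi\mid O]\big\|^2=\max_{\|g(\cdot)\|\le2}\mathbb E\big[2\langle\psi,g(O)\rangle-\|g(O)\|^2\big].\tag{1}
$$

By Jensen's inequality, $\mathcal I$ cannot increase under randomized processing of $O$. The last integrand lies in $[-12,4]$, so $\mathcal I$ is $16$-Lipschitz in the joint law of $(\psi,O)$ with respect to total variation (TV).

Define $\psi_i\in\mathbb R^{\mathcal V}$ by $\psi_i(v)=2(\mathbf 1\{X_1^i=v\}-\mathbf 1\{X_0^i=v\})\mathbf 1\{v\ne Z^i\}$. Then

$$
D_i^*=\mathcal I(\psi_i\mid\mathbf Z)\le\mathbb E\|\psi_i\|^2=4\,\mathbb P(X_0^i\ne X_1^i).\tag{2}
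$$

For $\mathcal V=\{\pm1\}$, we have simply $D_i^*=\mathcal I(X_1^i-X_0^i\mid\mathbf Z)$.

## 3 Limits of the Local Decomposition

In this section $\mathcal V=\{\pm1\}$ and $d\ge2$.

### 3.1 A Shift in One Coordinate

Call $(P_0,P_1)$ a *shift in coordinate 1* if the two distributions have the same joint law on coordinates $2,\dots,d$. Write $\bar D^*=\frac1{d-1}\sum_{j\ge2}D_j^*$ for the mean score of the unchanged coordinates.

**Theorem 3.1 (Constraints on the Scores).** *Every shift in coordinate 1 satisfies*

$$
\bar D^*\le1+\frac{d}{2(d-1)}\,D_1^*,\qquad D_1^*+\bar D^*\le4 .\tag{3}
$$

*Moreover, $D_1^*>0$ unless $P_0=P_1$.*

See Appendix A for the proof. As $d\to\infty$, the inequalities (3) describe the quadrilateral

$$
\mathcal R=\{(x,y):\ x,y\ge0,\ \ y\le1+x/2,\ \ x+y\le4\}.
$$

There is no further constraint in the limit, even when the shift is a sign flip.

**Theorem 3.2 (Attainable Scores).** *Let $(x,y)\in\mathcal R$ and $\varepsilon>0$. There is $c>0$ such that, for all sufficiently large $d$, some $P_0$ and its image $P_1$ under flipping coordinate 1 satisfy*

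$$
|D_1^*-x|\le e^{-cd},\qquad |D_j^*-y|\le\varepsilon\quad\text{for every }j\ge2 .
$$

See Appendix C.2 for the proof. Thus $\mathcal R$ is exactly the set of limit points of $(D_1^*,\bar D^*)$ as $d\to\infty$. The corner $(0,1)$ gives our main example.

**Corollary 3.3 (The Changed Coordinate Can Rank Last).** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $d$, flipping coordinate 1 can give $D_1^*\le e^{-cd}$ and $\min_{j\ge2}D_j^*\ge1-\varepsilon$. The constant $1$ is optimal: $D_1^*\to0$ forces $\limsup\bar D^*\le1$.*

The changed coordinate therefore always has a positive score, but this guarantee has no version that loses only a polynomial factor in $d$. The location of the shift in this example is unambiguous. Coordinate 1 is the only coordinate whose deletion makes the two laws equal (Appendix C.2).

### 3.2 Dependent Irrelevant Coordinates

Proposition 4.2 of Wang et al. (2026c) gives $D_j^*=0$ for $j\notin S$ when the block $S^c$ has the same law under both distributions and is independent of $S$. If we keep only equality of the laws, (2) gives $D_j^*\le2$. This trivial bound is the best possible, even when $S$ alone separates the distributions perfectly and scores almost nothing.

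**Theorem 3.4 (Reversal of the Decomposition).** *For every $\varepsilon>0$ there is a fixed finite set $S$ such that, for all sufficiently large $d$, there are $P_0,P_1$ with mutually singular marginals on $S$, identical marginals on $S^c$, and*

$$
\sum_{i\in S}D_i^*\le\varepsilon,\qquad D_j^*\ge2-\varepsilon\quad\text{for every }j\notin S.
$$

See Appendix C.3 for the proof.

## 4 Limits of Global Comparison

We return to a general alphabet and put $\kappa=4(1-1/|\mathcal V|)$. Proposition 4.1 of Wang et al. (2026c) lists identifiability, boundedness and symmetry. Below the level $\kappa$, no dimension-free relation among pairwise values of $D^*/d$ can be added to that list.

**Theorem 4.1 (Every Table Occurs).** *Let $N\ge2$, and choose any $\Delta_{ab}\in(0,\kappa)$ for $1\le a<b\le N$. For all sufficiently large $d$, there are distributions $P^{(1)},\dots,P^{(N)}$ on $\mathcal V^d$ with*

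$$
D^*(P^{(a)},P^{(b)})=d\,\Delta_{ab}\qquad\text{for all }a<b.
$$

**Proposition 4.2 (Optimality of the Threshold).** *All distributions $P,Q,R$ on $\mathcal V^d$ satisfy*

$$
D^*(P,Q)\le\kappa d+2D^*(P,R)+2D^*(R,Q).
$$

See Appendix C.4 for both proofs. Each statement shows that the constant $\kappa$ in the other is optimal. In particular, no positive power of $D^*$ satisfies a triangle inequality up to a factor independent of $d$. For monitoring over time, this means that two populations can each move arbitrarily little in $D^*/d$ while the value between them rises from nearly $0$ to nearly $\kappa$.

## 5 Theoretical Analysis of the Midpoint

The examples come from prescribing what the midpoint reveals about two latent variables.

**Definition 5.1 (Midpoint Encoding).** Let $\mathcal A$ be finite and let $f$ be a symmetric function on $\mathcal A^2$. A *midpoint encoding* of $f$ with length $m$ and error $\delta$ consists of a Markov kernel $\mathrm{Enc}$ from $\mathcal A$ to $\mathcal V^m$, a map $\mathrm{Dec}$ into the range of $f$, and a Markov kernel $\mathrm{Sim}$. For all $a,a'$, the midpoint $Y$ of independent draws from $\mathrm{Enc}(a)$ and $\mathrm{Enc}(a')$ must satisfy

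$$
\mathbb P\big(\mathrm{Dec}(Y)\ne f(a,a')\big)\le\delta,\qquad
\mathrm{TV}\big(\mathrm{Law}(Y),\mathrm{Sim}(f(a,a'))\big)\le\delta .\tag{4}
$$

Thus, up to error $\delta$, the midpoint reveals $f(a,a')$ and nothing else. Both endpoints use the same encoder. This is what lets the encoded coordinates have the same law under $P_0$ and $P_1$.

**Theorem 5.2 (Encoding Behind a Tag).** *Let $f$ be symmetric, and let the tag $u:\mathcal A\to\mathcal V$ be such that $f(a,a')$ determines the multiset $\{u(a),u(a')\}$. For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $m$, $f$ has a midpoint encoding of length $m$ and error $e^{-cm}$ in which each coordinate of $\mathrm{Enc}(a)$ equals $u(a)$ with probability at least $1-\eta$.*

See Appendix B for the proof. The theorem reduces the scores to a finite calculation. Let $(\xi,A)\sim\Pi_0$ and $(\xi',A')\sim\Pi_1$ be independent in $\mathcal V^S\times\mathcal A$, where $S$ may be empty. Form $\mathbf X_0$ by appending a draw from $\mathrm{Enc}(A)$ to $\xi$, and form $\mathbf X_1$ likewise. Fix an order on $\mathcal V$ and put

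$$
O=f(A,A'),\qquad \chi=2\operatorname{sgn}\big(u(A')-u(A)\big)\in\{0,\pm2\}.
$$

**Lemma 5.3 (Transfer).** *For an encoding as in Theorem 5.2 with error $\delta$,*

$$
\big|D_i^*-\mathcal I(\psi_i\mid\mathbf Z_S,O)\big|\le16\delta\quad(i\in S),\qquad
\big|D_j^*-\mathcal I(\chi\mid\mathbf Z_S,O)\big|\le32(\eta+\delta)\quad(j\notin S).
$$

See Appendix C.1 for the proof. We call these two values of $\mathcal I$ the *ideal scores*.

**Remark 5.4.** For Corollary 3.3, the latent variable is a pair $(g,u)$ of independent fair signs. The first coordinate is $-g$ under $P_0$ and $g$ under $P_1$. The rest of the midpoint reveals $u+u'$ and $(g'-g)(u'-u)$. If $g=g'$, the endpoints disagree in coordinate 1, but the direction of the disagreement is hidden. If $g\ne g'$, they agree there. So coordinate 1 carries no ideal flux in either case. In the second case, however, $Z^1=g'$ reveals $u'-u$, which directs the flux in all other coordinates at once.

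## 6 Related Work

**Midpoint Criteria.** Continuous midpoint criteria were developed by Wang et al. (2026a,b) and Shlenskii et al. (2026). The closest work is Wang et al. (2026c), whose parity examples show that the total discrepancy can be small for distant distributions. In our localization examples the total is of order $d$, and it sits on the unchanged coordinates. The positivity claim in Theorem 3.1 adapts their induction on moments. We know of no earlier description of the attainable scores or tables.

**Secure Computation.** Halevi et al. (2023) introduced additive randomized encodings, in which a sum of locally encoded inputs reveals only a prescribed function. Bitansky et al. (2025) proved that statistically secure ones exist for all functions, and the principle behind Theorem 5.2 is theirs. That notion gives each party its own encoder and supplies an exact group sum. We need a common encoder, a noisy midpoint and an error exponentially small in the length, so we prove this form in full. The proof uses several known ideas:

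- addition by splitting and mixing (Ishai et al., 2006), and the additive encoding of OR (Halevi et al., 2023);
- coset coding and soft covering (Wyner, 1975a,b), and averaging over isotropic subspaces (Calderbank et al., 1997);
- algebraic geometric secret sharing (Chen and Cramer, 2006), used to combine imperfect protocols as in Harnik et al. (2008).

## 7 Conclusions

Without structural assumptions, the region $\mathcal R$ is all that constrains the limiting pair $(D_1^*,\bar D^*)$ for a shift in one binary coordinate, and pairwise discrepancies below $\kappa d$ do not constrain one another. Stronger guarantees must restrict the dependence in the data. Our examples are worst cases that need very large dimension, and they do not show that the effect occurs on any particular dataset. We have not determined whether $e^{-cd}$ is the fastest possible decay in Corollary 3.3.

## Appendix A. Constraints for a Shift in One Coordinate

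**Lemma A.1 (Score formulas).** *Let $(\xi,A)$ and $(\xi',A')$ be independent, where $A,A'$ have the same law on a finite set and $\xi,\xi'$ are signs with*

$$
\mathbb E[\xi\mid A]=b(A)-h(A),\qquad\mathbb E[\xi'\mid A']=b(A')+h(A').
$$

*Let $Z^1$ be the midpoint of $\xi,\xi'$. Let $O$ be generated from $(A,A')$ by a symmetric rule, possibly with fresh randomness, and let $w$ be a sign-valued function. Write $h=h(A)$, $h'=h(A')$, and similarly for $b$ and $w$. Put*

$$
\sigma=\frac{h+h'}2,\qquad\tau=\frac{(h'-h)(w'-w)}4,\qquad\mu=\mathbb E\Big[\frac{b+b'}2\,\Big|\,O\Big].
$$

*Then, with $0/0=0$,*

$$
\mathcal I(\xi'-\xi\mid Z^1,O)=4\,\mathbb E\frac{\mathbb E[\sigma\mid O]^2}{1-\mu^2},\qquad
\mathcal I(w'-w\mid Z^1,O)=4\,\mathbb E\frac{\mathbb E[\tau\mid O]^2}{1-\mu^2}.\tag{5}
$$

*Proof.* We have $\mathbb P(Z^1=z\mid A,A',O)=\frac12+\frac z4(b+b'+h'-h)$. Every antisymmetric function of $(A,A')$ has conditional mean zero given $O$. Hence

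$$
\mathbb P(Z^1=z\mid O)=\frac{1+z\mu}2,\qquad\mathbb E\big[(w'-w)\mathbf 1\{Z^1=z\}\mid O\big]=z\,\mathbb E[\tau\mid O].
$$

When $\xi\ne\xi'$, the midpoint $Z^1$ is a fair sign. Therefore

$$
\mathbb E\big[(\xi'-\xi)\mathbf 1\{Z^1=z\}\mid O\big]=\tfrac12\mathbb E[\xi'-\xi\mid O]=\mathbb E[\sigma\mid O].
$$

Square, divide by $\mathbb P(Z^1=z\mid O)$, and use $\sum_z2/(1+z\mu)=4/(1-\mu^2)$. Finally, $|b|+|h|\le1$, so $|\mu|=1$ forces $h=h'=0$ given $O$. Such values of $O$ contribute zero to both sides. ∎

### A.1 Proof of Theorem 3.1

Write $\mathbf X_0=(\xi,W)$ and $\mathbf X_1=(\xi',W')$, with $W,W'$ indexed by $2,\dots,d$. Apply Lemma A.1 with $A=W$, $O=(Z^2,\dots,Z^d)$ and $w=W^j$, writing $\tau_j$ for $\tau$. The two quantities in (5) are then $D_1^*$ and $D_j^*$.

**Step 1: the bound on the sum.** Both $|\sigma|$ and $|\tau_j|$ are at most $(|h|+|h'|)/2\le1-(|b|+|b'|)/2$. Their conditional means are thus at most $1-|\mu|\le1-\mu^2$. By (5),

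$$
D_1^*\le4\,\mathbb E|\sigma|,\qquad D_j^*\le4\,\mathbb E|\tau_j|.\tag{6}
$$

Since $|\sigma|+|\tau_j|\le\frac12|h+h'|+\frac12|h-h'|\le1$, we obtain $D_1^*+D_j^*\le4$.

**Step 2: a score above 1 requires a covariance.** Put $\bar h=\mathbb Eh$, $\bar w_j=\mathbb EW^j$, $\beta_j=\mathbb E[hW^j]$ and $\gamma_j=\beta_j-\bar h\bar w_j$. For $r,r'\in[-1,1]$ we have $|r-r'|\le1-rr'$. So (6) and independence give

$$
D_j^*\le\mathbb E\big[(1-hh')(1-W^jW'^j)\big]=1-\bar h^2-\bar w_j^2+\beta_j^2 .
$$

Because $|\beta_j|,|\gamma_j|\le1$,

$$
\beta_j^2-\gamma_j^2=\bar h\bar w_j(\beta_j+\gamma_j)\le2|\bar h\bar w_j|\le\bar h^2+\bar w_j^2 .
$$

Thus $\bar D^*\le1+B$, where $B=\frac1n\sum_{j\ge2}\gamma_j^2$ and $n=d-1$.

**Step 3: covariances are visible at the midpoint.** Let $\ell(w)=\frac1n\sum_j\gamma_j(w^j-\bar w_j)$ and $L=\ell(O)$. Then

$$
\mathbb E[L\mid W,W']=\tfrac12\big(\ell(W)+\ell(W')\big),\qquad\mathbb E\ell(W)=0,\qquad\mathbb E[h\,\ell(W)]=B.
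$$

It follows that $\mathbb E[\sigma L]=B/2$. Also $\mathbb E\ell(W)^2\le(\frac1n\sum_j|\gamma_j|)^2\le B$. Independence of the masks gives

$$
\mathbb EL^2=\tfrac12\mathbb E\ell(W)^2+\frac1{n^2}\sum_j\gamma_j^2\,\mathbb P(W^j\ne W'^j)\le\frac B2+\frac B{2n}=\frac{Bd}{2n}.
$$

By Cauchy–Schwarz and (5),

$$
\frac{B^2}4\le\mathcal I(\sigma\mid O)\,\mathbb EL^2\le\frac{D_1^*}4\cdot\frac{Bd}{2n}.
$$

Hence $B\le dD_1^*/(2n)$, which proves (3).

**Step 4: positivity.** Suppose $D_1^*=0$. Then $\mathbb E[h\mid O]=\mathbb E[\sigma\mid O]=0$. Write $W^T=\prod_{j\in T}W^j$. For every $T\subseteq\{2,\dots,d\}$,

$$
0=\mathbb E\Big[h\prod_{j\in T}Z^j\Big]=2^{-|T|}\sum_{U\subseteq T}\mathbb E[hW^U]\,\mathbb E[W^{T\setminus U}].
$$

Induction on $|T|$ gives $\mathbb E[hW^T]=0$ for all $T$. These monomials span all functions of $W$. So $h=0$ almost surely and $P_0=P_1$. ∎

## Appendix B. Construction of Midpoint Encodings

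Let $\phi$ be a symmetric function on $\mathcal B^2$, with $\mathcal B$ finite. A *$\phi$-encoding* of $f$ is defined by (4), except that the independent encodings $w,w'$ lie in $\mathcal B^m$ and $Y=(\phi(w_i,w_i'))_{i\le m}$. Write $f\preceq\phi$ if such encodings exist with arbitrarily small error.

This relation is transitive. Given an outer encoding of length $m$ and error $\delta$, encode its letters independently with inner error $\delta/m$. Composing the decoders and the simulators gives error at most $2\delta$. Likewise, concatenating independent encodings shows that $f_1,f_2\preceq\phi$ implies $(f_1,f_2)\preceq\phi$.

Let SUM denote the integer sum of two bits.

**Lemma B.1 (Elementary reductions).** $\mathrm{AND}\preceq\mathrm{XOR}\preceq\mathrm{SUM}$.

*Proof.* For the first relation, encode $1$ by $0^m$ and $0$ by a uniform word. The XOR is $0^m$ if both inputs are $1$, and is uniform otherwise. The error is at most $2^{-m}$.

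For the second, encode $a$ by a uniform word of parity $a$. The parity of the total of the outputs is $a\oplus a'$. Inputs $(0,1)$ and $(1,0)$ give the same output law. Exchanging the first pair of unequal bits is a bijection from pairs of distinct even words to pairs of distinct odd words, and it preserves the output. Hence the output laws for $(0,0)$ and $(1,1)$ are within $2^{1-m}$ in TV. ∎

**Lemma B.2 (Soft covering by isotropic cosets).** *Every symmetric $f$ on a finite set satisfies $f\preceq\mathrm{AND}$.*

*Proof.* By concatenation, assume that $f$ takes values in $\mathbb F_2$. The encoder first appends a uniform label from $[M]$ to its input. The two labelled inputs coincide with probability at most $1/M$. It therefore suffices to encode a symmetric $f$ on $[k]^2$, for any fixed $k$, so that (4) holds with arbitrarily small error for *distinct* inputs.

**Step 1: the code.** Let $n=2N+1\to\infty$, and let $V\subset\mathbb F_2^n$ be the subspace of words of even weight. The dot product is alternating on $V$. It is nondegenerate there because $V^\perp=\{0,\mathbf 1\}$ and $\mathbf 1\notin V$. Choose uniformly a basis $e_1,\dots,e_N,e_1^*,\dots,e_N^*$ of $V$ with

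$$
e_s\cdot e_t=e_s^*\cdot e_t^*=0,\qquad e_s\cdot e_t^*=\mathbf 1\{s=t\}.
$$

Put

$$
U=\operatorname{span}(e_{k+1},\dots,e_N),\qquad v_s=e_s+\sum_{t<s}f(s,t)e_t^*\quad(s\in[k]).
$$

Encode $s$ by a uniform element of $v_s+U$.

Fix $s\ne t$ and put $b=f(s,t)$. Let $x,x'$ be their encodings and let $z=x\wedge x'$ be the output. The parity of $z$ is $x\cdot x'=v_s\cdot v_t=b$, so decoding is exact.

Let $\nu$ be the law of $z$ given the basis. Let $\pi=\mathrm{Bernoulli}(1/4)^{\otimes n}$, and let $\pi_b$ be $\pi$ conditioned on parity $b$, so that $\pi_b(z)=(2+o(1))\pi(z)$. We will show that $\mathbb E\,\mathrm{TV}(\nu,\pi_b)\to0$.

**Step 2: reduction to a collision probability.** Draw two further independent uniform elements $w,w'$ of $U$. Then

$$
\mathbb E[\nu(z)\mid x,x']=\mathbb P\big((x+w)\wedge(x'+w')=z\mid x,x'\big).\tag{7}
$$

The linear relations between $w$ and $w'$ depend only on their coefficients in the basis, so these relations are independent of $(x,x')$. The vectors $x,x'$ are linearly independent modulo $U$. Moreover, $w,w'$ are orthogonal to each other and to $x,x'$.

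Witt's theorem states that an isometry between subspaces of a nondegenerate alternating space extends to the whole space (Taylor, 1992, Chapter 7). The law of our basis is invariant under isometries of $V$. Hence, given the relations between $w$ and $w'$, the tuple $(x,x',w,w')$ is uniform among all tuples in $V$ with the same linear relations and dot products.

In particular, $(x,x')$ is uniform on a subset of $\mathbb F_2^{2n}$ of density $1/8+o(1)$. With probability $1-o(1)$ it is therefore *typical*, meaning that each of the four patterns $(x_i,x_i')$ occurs $n/4\pm n^{2/3}$ times. All estimates below are uniform over typical pairs. For such pairs,

$$
\pi(z)=2^{-Hn+o(n)},\qquad H=2-\tfrac34\log_23<1.\tag{8}
$$

Put $V'=\{\mathbf 1,x,x'\}^\perp$, a space with $2^{n-3}$ elements. We split (7) by the rank of $(w,w')$.

**Step 3: ranks zero and one.** Rank zero has probability $|U|^{-2}=O(2^{-n})$.

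In rank one, $(w,w')$ is $(r,0)$, $(0,r)$ or $(r,r)$. Each case has probability $O(2^{-n/2})$, and $r$ is uniform on $V'\setminus\operatorname{span}(x,x')$. The collision in (7) forces $r$ to vanish on $\{i:x_i'=1\}$, $\{i:x_i=1\}$ or $\{i:x_i=x_i'\}$, respectively. Each of these sets has $n/2+o(n)$ elements, so the collision has conditional probability at most $2^{-n/2+o(n)}$.

These ranks together contribute at most $2^{-n+o(n)}$, which is $o(\pi(z))$ by (8).

**Step 4: rank two.** Now $(w,w')$ is uniform among the orthogonal pairs in $V'$ for which $x,x',w,w'$ are linearly independent. The number of these pairs is at least

$$
(2^{n-3}-4)(2^{n-4}-8)=(1-o(1))\,2^{2n-7}.
$$

There are $3^{n-|z|}=4^n\pi(z)$ pairs $(y,y')$ with $y\wedge y'=z$. Choose one uniformly. By Fourier expansion, the probability that $y+x$ and $y'+x'$ both lie in $V'$ is at most

$$
2^{-6}\sum_{r,r'\in\operatorname{span}(\mathbf 1,x,x')}\big|\mathbb E(-1)^{r\cdot y+r'\cdot y'}\big|.\tag{9}
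$$

At positions with $z_i=0$, the pairs $(y_i,y_i')$ are independent and uniform on $\{00,01,10\}$. Each such position with $(r_i,r_i')\ne(0,0)$ contributes a factor of modulus $1/3$. The entries $r_i,r_i'$ are affine functions of $(x_i,x_i')$, and a nonzero affine function cannot vanish on all of $00,01,10$. Thus every term of (9) with $(r,r')\ne(0,0)$ is at most $3^{-n/5}$, and (9) equals $2^{-6}(1+o(1))$.

The collision probability in rank two is therefore at most

$$
(1+o(1))\,\frac{2^{-6}\,4^n\pi(z)}{2^{2n-7}}=(1+o(1))\,\pi_b(z).
$$

**Step 5: conclusion.** We have shown that $\mathbb E[\nu(z)/\pi_b(z)\mid x,x']\le1+o(1)$ for typical pairs. By Jensen's inequality, the affinity $\Lambda=\sum_\zeta\sqrt{\nu(\zeta)\pi_b(\zeta)}$ satisfies

$$
\mathbb E\Lambda=\mathbb E\big[(\nu(z)/\pi_b(z))^{-1/2}\big]\ge1-o(1).
$$

Since $\mathrm{TV}(\nu,\pi_b)\le\sqrt{2(1-\Lambda)}$, the expected distance tends to zero. Sum over the finitely many pairs $s\ne t$, and fix a basis for which the sum is $o(1)$. The simulator is $\mathrm{Sim}(b)=\pi_b$. ∎

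**Lemma B.3 (Exponential error and robust decoding).** *For every symmetric $f$ on a finite set there is $c_0>0$ such that, for all large $m$, $f$ has a SUM-encoding of length $m$ and error $e^{-c_0m}$. Moreover, with probability at least $1-e^{-c_0m}$, its decoder is correct on every word within Hamming distance $c_0m$ of the output.*

*Proof.* Fix a prime power $\ell\ge32$ large enough to identify the values of $f$ with elements of $\mathbb F=\mathbb F_{\ell^2}$.

**Step 1: two linear codes.** For every $k\ge1$, the tower of Garcia and Stichtenoth (1996) gives a function field over $\mathbb F$ of genus $g\le\ell^k$ with at least $(\ell-1)\ell^k$ rational places. Put $n=16\ell^k$ and choose distinct rational places $Q_\infty,Q_0,\dots,Q_n$. Evaluate the Riemann–Roch spaces of $\frac n4Q_\infty$ and $\frac n2Q_\infty$ at $Q_0,\dots,Q_n$. This gives linear codes $C\subseteq C'$, indexed by $0,\dots,n$, with three properties.

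1. The coordinatewise product of two words of $C$ lies in $C'$.
2. Restriction of $C$ to any $n/8+1$ positions is surjective. This follows from Riemann–Roch, since $n/4-(n/8+1)\ge2g-1$.
3. A nonzero word of $C'$ has at most $n/2$ zeros.

**Step 2: shares.** On input $a$, draw independently, for each $b\in\mathcal A$, a uniform $\alpha_b\in C$ with $\alpha_b(0)=\mathbf 1\{a=b\}$. Also draw an independent uniform $\rho\in C'$ with $\rho(0)=0$. For $i\in[n]$, the $i$th share is

$$
\omega_i=\big((\alpha_b(i))_{b\in\mathcal A},\,\rho(i)\big)\in\mathcal B:=\mathbb F^{\mathcal A}\times\mathbb F .
$$

Use primes for the second input, and define

$$
y=\sum_{b,b'\in\mathcal A}f(b,b')\,\alpha_b\alpha'_{b'}+\rho+\rho'.
$$

By property 1, $y\in C'$. We have $y(0)=f(a,a')$, and $y(i)=\phi(\omega_i,\omega_i')$ for a symmetric function $\phi$ on $\mathcal B^2$ that does not depend on $n$.

Let $T\subseteq[n]$ have size at most $n/8$. By property 2, the shares on $T$ are independent and uniform for all inputs. Condition on these shares and on all of $\alpha,\alpha',\rho'$. The remaining randomness of $\rho$ makes $y$ uniform among the words of $C'$ with the prescribed values on $T\cup\{0\}$. Those values depend only on the shares on $T$ and on $f(a,a')$. Hence

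$$
\text{the law of }\big(y,(\omega_i,\omega_i')_{i\in T}\big)\text{ depends on }(a,a')\text{ only through }f(a,a').\tag{10}
$$

**Step 3: simulation.** By Lemmas B.1 and B.2, $\phi$ has a SUM-encoding with error $1/(16|\mathcal B|^2)$ and some fixed length $m_0$. Apply it independently to the $n$ shares. Let $K(\cdot\mid\omega,\omega')$ be its output law.

At most $|\mathcal B|^2$ of these laws share a value of $\phi$, and all of them are within the stated error of one simulated law. Their pointwise minimum therefore has mass at least $15/16$. So there are Markov kernels $K_0,K_1$ with

$$
K(\cdot\mid\omega,\omega')=\tfrac{15}{16}K_0\big(\cdot\mid\phi(\omega,\omega')\big)+\tfrac1{16}K_1(\cdot\mid\omega,\omega').
$$

The whole output can thus be generated from $y$ and the shares on an independent random set $T$, which contains each index independently with probability $1/16$. Hoeffding's inequality gives $\mathbb P(|T|>n/8)\le e^{-n/128}$. By (10), input pairs with the same value of $f$ have output laws within $e^{-n/128}$ in TV. Any one of these laws serves as the simulator.

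**Step 4: decoding.** Given the shares, the inner decoders err independently, each with probability at most $1/16$. Except with probability $e^{-n/128}$, at most $n/8$ of them err. Altering up to $n/16$ output letters then leaves fewer than $n/4$ wrong values among $y(1),\dots,y(n)$. By property 3, the nearest word of $C'$ on these positions is $y$, which gives $y(0)$.

The available lengths $m_0n$ form a geometric sequence. Padding with zeros covers all large $m$, with a smaller constant. ∎

### B.1 Proof of Theorem 5.2

We may assume $\eta\le1/4$. Fix distinct symbols $v_0,v_1\in\mathcal V$ and a constant $L$ to be chosen. Divide the $m$ coordinates into $m'=\lfloor m/(L+1)\rfloor$ blocks, each of size greater than $L$.

On input $a$, draw $G\in\{0,1\}^{m'}$ from the encoder of Lemma B.3. Independently set each coordinate in block $l$ to $u(a)$ with probability $1-\eta$, and to $v_{G_l}$ otherwise. Given $G$ and $G'$, the midpoint coordinates are independent. Those in block $l$ have law

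$$
\frac{1-\eta}2\big(\mathbf e_{u(a)}+\mathbf e_{u(a')}\big)+\frac\eta2\big(\mathbf e_{v_{G_l}}+\mathbf e_{v_{G_l'}}\big),\tag{11}
$$

where $\mathbf e_v\in\mathbb R^{\mathcal V}$ is the point mass at $v$. This law depends only on $f(a,a')$ and $G_l+G_l'$. Simulating $G+G'$ and then sampling from (11) gives simulation error at most $e^{-c_0m'}$.

The law (11) also determines $G_l+G_l'$. Indeed, different multisets of tags change the first term at some symbol by at least $(1-\eta)/2>\eta$, which the second term cannot offset. So the law determines both terms.

There are finitely many laws of the form (11). For a large constant $L$, any $L$ coordinates of a block therefore identify $G_l+G_l'$ with error probability at most $c_0/2$. These errors are independent given $G,G'$. By Hoeffding's inequality, more than $c_0m'$ of them occur with probability at most $e^{-c_0^2m'/2}$. The robust decoder of Lemma B.3 now recovers $f(a,a')$ with exponentially small error. ∎

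## Appendix C. Proofs for the Examples

### C.1 Proof of Lemma 5.3

Write $\mathbf Z=(\mathbf Z_S,Y)$. Let $\psi$ be either $\chi$ or $\psi_i$ with $i\in S$. Given $(A,A')$, the word $Y$ is independent of $(\psi,\mathbf Z_S)$ and satisfies (4). Let $\tilde Y\sim\mathrm{Sim}(O)$. The two properties stated after (1) give

$$
\mathcal I(\psi\mid\mathbf Z)\ge\mathcal I(\psi\mid\mathbf Z_S,\mathrm{Dec}(Y))\ge\mathcal I(\psi\mid\mathbf Z_S,O)-16\delta,
$$

$$
\mathcal I(\psi\mid\mathbf Z)\le\mathcal I(\psi\mid\mathbf Z_S,\tilde Y)+16\delta\le\mathcal I(\psi\mid\mathbf Z_S,O)+16\delta .
$$

This proves the claim for $i\in S$.

For $j\notin S$, let $v\le v'$ be the tags read from $\mathrm{Dec}(Y)$. Put $\mathbf n=\mathbf e_{v'}$ if $Z^j=v$, and $\mathbf n=-\mathbf e_v$ otherwise. With probability at least $1-2\eta-\delta$, decoding succeeds and both endpoints show their tags at coordinate $j$. On this event $\psi_j=\chi\mathbf n$. Since $\mathbf n$ is a unit vector determined by $\mathbf Z$, we have $\mathcal I(\chi\mathbf n\mid\mathbf Z)=\mathcal I(\chi\mid\mathbf Z)$. Hence

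$$
|D_j^*-\mathcal I(\chi\mid\mathbf Z)|\le16(2\eta+\delta).
$$

Combining this with the bounds above for $\psi=\chi$ finishes the proof. ∎

### C.2 Proof of Theorem 3.2

Let $S=\{1\}$ and $\lambda\in[0,1]$. Let $A=(g,u)\in\{\pm1\}^2$, with tag $u$, have the same law under $\Pi_0$ and $\Pi_1$. Give the first coordinate conditional mean $-\lambda g$ under $\Pi_0$ and $\lambda g$ under $\Pi_1$. Encode the symmetric function

$$
f\big((g,u),(g',u')\big)=\big(u+u',\ (g'-g)(u'-u)\big).
$$

The encoder is common to both endpoints, so $P_1$ is the image of $P_0$ under flipping coordinate 1. Here $\chi=u'-u$. Apply Lemma A.1 with $b=0$, $h=\lambda g$ and $w=u$. Since $O$ determines $\tau$, the ideal scores are

$$
x=\lambda^2\,\mathcal I(g+g'\mid O),\qquad y=4\lambda^2\,\mathbb P(g\ne g',\,u\ne u').
$$

**The edge from $(0,1)$ to $(2,2)$.** Let $u$ be fair and $\mathbb E[g\mid u]=\beta u$, with $\beta\in[0,1]$. If $u=u'$, then $O=(2u,0)$ and $\mathbb E[g+g'\mid O]=2\beta u$. On the event $u\ne u'$, negating all four signs preserves both the law and $O$, so $\mathbb E[g+g'\mid O]=0$. Also

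$$
4\,\mathbb P(g\ne g',\,u\ne u')=\mathbb E[(1-gg')(1-uu')]=1+\beta^2 .
$$

Thus $(x,y)=\lambda^2(2\beta^2,\,1+\beta^2)$.

**The edge from $(2,2)$ to $(4,0)$.** Let $g=u$, and choose its bias so that $\mathbb P(u\ne u')=p\in[0,1/2]$. Then $(x,y)=\lambda^2(4-4p,\,4p)$.

Every point of $\mathcal R$ lies on a segment from the origin to one of these edges. So all of $\mathcal R$ occurs as ideal scores. Theorem 5.2 and Lemma 5.3, with $\eta\le\varepsilon/64$ and $m=d-1$, give the stated bounds. ∎

The blocks in Appendix B.1 have more than $L$ coordinates. Deleting any one coordinate $j\ge2$ therefore leaves an encoding with the same guarantees. In the example of Corollary 3.3 with $\varepsilon<1$, the remaining marginals still have positive discrepancy, so they differ.

### C.3 Proof of Theorem 3.4

Let $S$ consist of $r$ blocks, where block $l$ has coordinates $(l,0),\dots,(l,k)$. Under both laws, the bits $\xi_{l,p}$ with $p\ge1$ are independent fair signs. Put $g_l=\prod_{p=1}^k\xi_{l,p}$. Set $\xi_{l,0}=-g_l$ under $\Pi_0$ and $\xi_{l,0}=g_l$ under $\Pi_1$. The block parities are opposite, so the marginals on $S$ are mutually singular.

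Let $A=(g_1,\dots,g_r,u)$, where the tag $u$ is an independent fair sign, and encode

$$
f(A,A')=\Big(u+u',\ \big((g_l'-g_l)(u'-u)\big)_{l\le r}\Big).
$$

The law of $A$ is the same under $\Pi_0$ and $\Pi_1$, so the marginals on $S^c$ agree.

**Scores outside $S$.** The observation $O$ shows whether $u\ne u'$ and $g_l\ne g_l'$ for some $l$, and identifies such an $l$. On this event, the midpoint at $(l,0)$ equals $g_l'$, and $O$ contains $2g_l'(u'-u)$. So $\chi=u'-u$ is determined. The event has probability $(1-2^{-r})/2$, and hence

$$
\mathcal I(\chi\mid\mathbf Z_S,O)\ge2(1-2^{-r}).
$$

**Scores in $S$.** Fix $i=(l,p)$. Reveal in addition the masks on $S\setminus\{i\}$, which cannot decrease $\mathcal I$. With probability at least $1-2^{2-k}$, each endpoint has an uncopied bit among $(l,1),\dots,(l,k)$ other than $i$. Condition on such masks.

The uncopied bits make $\xi_i,\xi_i'$ independent fair signs that are independent of all other midpoint coordinates in $S$. If $p\ge1$, the pair is independent of those coordinates and $O$ jointly. If $p=0$, it is independent of those coordinates, the tags and the other blocks jointly, and it enters $O$ only through $g_l'-g_l=\xi_i+\xi_i'$.

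In both cases, exchanging $\xi_i$ and $\xi_i'$ preserves their joint law with all observations, including $Z^i$. So the conditional mean of $\xi_i'-\xi_i$ is zero. The ideal score of $i$ is therefore at most $4\cdot2^{2-k}$.

Choose $r$ with $2^{1-r}\le\varepsilon/2$, and then $k$ with $r(k+1)2^{4-k}\le\varepsilon/2$. Apply Theorem 5.2 and Lemma 5.3 with $\eta\le\varepsilon/128$ and $d$ large. ∎

### C.4 Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1.* Take $S=\varnothing$ and latent states $(a,J,u)$, with label $a\in[N]$, set $J\subseteq[N]$ and tag $u\in\mathcal V$. Define a symmetric function $f$ as follows. If the labels differ and the larger belongs to the set held by the smaller, output the ordered pair of tags, listed by increasing label. Otherwise output only the multiset of tags, marked as unordered. Fix one encoding of $f$ of length $d$ from Theorem 5.2.

For $\lambda=(\lambda_{ab})_{a<b}\in[0,1]^{\binom N2}$, let $P^{(a)}_\lambda$ be the law of the encoding of $(a,J,u)$. Here $u$ is uniform, and $J$ independently contains each $b>a$ with probability $\lambda_{ab}$.

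Consider the pair $a<b$. With probability $\lambda_{ab}$, independently of the tags, $O$ reveals $\chi$. Otherwise the conditional mean of $\chi$ is zero. The ideal score is thus $4\lambda_{ab}\mathbb P(u\ne u')=\kappa\lambda_{ab}$.

Put $\Phi_{ab}(\lambda)=D^*(P^{(a)}_\lambda,P^{(b)}_\lambda)/d$. This function is continuous by the Lipschitz property of $\mathcal I$. By Lemma 5.3, uniformly in $\lambda$,

$$
|\Phi_{ab}(\lambda)-\kappa\lambda_{ab}|\le32(\eta+\delta).
$$

Choose $\eta$ small and $d$ large so that the right side is below every $\Delta_{ab}$ and every $\kappa-\Delta_{ab}$. Then

$$
\lambda\longmapsto\frac{\Delta-\big(\Phi(\lambda)-\kappa\lambda\big)}\kappa
$$

maps the cube continuously into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(\lambda)=\Delta$. ∎

*Proof of Proposition 4.2.* Let $p,q,r\in\mathbb R^{\mathcal V}$ be the marginals of $P,Q,R$ at coordinate $i$. Averaging over the mask gives $\mathbb E[\psi_i\mid\mathbf X_0,\mathbf X_1]=\mathbf e_{X_1^i}-\mathbf e_{X_0^i}$. By Jensen's inequality,

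$$
\|p-r\|^2\le D_i^*(P,R),\qquad\|r-q\|^2\le D_i^*(R,Q).
$$

Since $\|p+q\|^2\ge4/|\mathcal V|$, inequality (2) gives

$$
D_i^*(P,Q)\le4-4\langle p,q\rangle=4-\|p+q\|^2+\|p-q\|^2\le\kappa+2\|p-r\|^2+2\|r-q\|^2 .
$$

Summing over $i$ proves the claim. ∎
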